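\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\def\F{\mathbb{F}}
\def\C{\mathbb{C}}
\def\S{\mathcal{S}}
\def\N{\mathcal{N}}
\def\cF{\mathcal{F}}
\def\cL{\mathcal{L}}
\def\emptyset{\varnothing}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\Ing}{Ing}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[theo]{Definition}
\newtheorem{ex}[theo]{Example}
\newtheorem{remark}[theo]{Remark}

\begin{document}

\title{Finite $p$-groups, quantum entropy vectors and the Ingleton inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite group with $n$ subgroups defines $n$ random variables. For $p$-groups of class less than $p$, Paajanen proved that their entropy vector also comes from an Abelian group. The same distribution defines a pure quantum state, and we ask whether anything similar is true of its von Neumann entropies. For groups of odd order and class two we express these entropies through Abelian groups and deduce the Ingleton inequality. For every odd prime $p$, the inequality fails for a $p$-group of class three, and $p$-groups of class at most four give the entropy vector of every pure state with integer coefficients, up to a positive factor and an additive constant. Hence a linear entropy inequality whose coefficients sum to zero holds for all finite-dimensional states if and only if it holds for these groups. With one more subgroup, which records the constant, we obtain a description of the whole quantum entropy cone. For $p\geq5$, all the classical entropy vectors of these groups are Abelian group characterizable.
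\end{abstract}

\section{Introduction}

Finite groups give a way to study the linear inequalities satisfied by entropy. Let $\N=\{1,\dots,n\}$ with $n\geq2$, and let $G_1,\dots,G_n$ be subgroups of a finite group $G$. Put $G_\S=\bigcap_{i\in\S}G_i$ and $G_\emptyset=G$. If $g\in G$ is uniformly random, the cosets $X_i=gG_i$ have joint entropies $g_\S=\log|G:G_\S|$. The vector $\mathfrak g=(g_\S)$ is called group characterizable, and Abelian group characterizable if it can be obtained from an Abelian group. Chan and Yeung \cite{CY} proved that a linear inequality which holds for all group characterizable vectors holds for all finitely valued random variables.

Abelian groups satisfy further inequalities. The best known is the Ingleton inequality $\Ing(\mathfrak g)\geq0$, where
\[
\Ing(\mathfrak h)=h_{12}+h_{13}+h_{14}+h_{23}+h_{24}-h_1-h_2-h_{34}-h_{123}-h_{124}.
\]
Using the Lazard correspondence, Paajanen \cite{Paa} proved that $\mathfrak g$ is Abelian group characterizable whenever $G$ is a $p$-group of class $c<p$. Later work has gone outside this range. Craven \cite{Cra} finds supersoluble groups violating the Ingleton inequality, and Khazaei \cite{Kha} finds a $2$-group of class two with a vector outside the closed cone of Abelian ones.

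We look inside the range. The Lazard correspondence preserves subgroups and their indices, but in general it changes cosets, and with them the distribution of the $X_i$. That distribution has a second entropy vector.

\begin{Def}
Let $\psi$ be a nonzero vector in a tensor product $\mathcal H_1\otimes\dots\otimes\mathcal H_n$ of finite-dimensional Hilbert spaces. For $\S\subseteq\N$, write $\psi$ as a matrix whose rows belong to the factors in $\S$ and whose columns belong to the other factors. Let $s_\S(\psi)$ be the Shannon entropy of its squared singular values, scaled to have sum one. This is the von Neumann entropy of the subsystem $\S$. The {\bf coset state} of $G$ and $G_1,\dots,G_n$ is
\[
\Psi=\sum_{g\in G}\ket{gG_1}\otimes\dots\otimes\ket{gG_n}\in\C[G/G_1]\otimes\dots\otimes\C[G/G_n].
\]
We write $s_\S=s_\S(\Psi)$ and call $\mathfrak s=(s_\S)_{\emptyset\neq\S\subsetneq\N}$ a {\bf quantum entropy vector} of $G$.
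\end{Def}

Up to a scalar, $\Psi$ is the table of joint probabilities of the $X_i$. If $G$ is Abelian, then $\Psi$ is a stabilizer state and $s_\S=g_\S+g_{\N\setminus\S}-g_\N$. Our question is whether, for $p$-groups of class $c<p$, the vector $\mathfrak s$ is still governed by Abelian groups.

We denote by $\overline\Sigma_n$ the closure of the set of all vectors $\mathfrak s(\psi)=(s_\S(\psi))_{\emptyset\neq\S\subsetneq\N}$. By purification it is the quantum entropy cone of mixed states on $n-1$ parties, and Pippenger \cite{Pip} proved that it is a convex cone. Linden, Mat\'u\v{s}, Ruskai and Winter \cite[Section 2.3]{LMRW} proposed looking for a group theoretic description of quantum entropy vectors, in analogy with \cite{CY}. They showed, as did Gross and Walter \cite{GW}, that stabilizer states satisfy the Ingleton inequality, so these states are not enough. The closest result we know is that of Christandl, \c{S}ahino\u{g}lu and Walter \cite{CSW}. They describe the possible spectra of subsystems by recoupling coefficients of symmetric groups, but their description controls only linearly many of the subsystems at once. Ours is about entropies, covers all subsystems, and uses $p$-groups of bounded class.

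We prove the following.
\begin{enumerate}
\item If $G$ has odd order and class at most two, then $(s_\S+\sum_{i\in\S}g_i)_\S$ is an average of Abelian group characterizable vectors. In particular $\Ing(\mathfrak s)\geq0$.
\item For every odd prime $p$, some $p$-group of class three has five subgroups with $\Ing(\mathfrak s)<0$.
\item For every odd prime $p$ and every nonzero $\psi$ with integer coefficients, some $p$-group of class at most four has $s_\S=\alpha+\beta s_\S(\psi)$ for all $\emptyset\neq\S\subsetneq\N$, with $\beta>0$. So a linear inequality with coefficient sum zero holds on $\overline\Sigma_n$ if and only if it holds for these groups.
\item For every odd prime $p$, the closed cone $\overline\Sigma_n$ is generated by the vectors $(s_\S-s_{n+1})_\S$ of $p$-groups of class at most four, where $G_{n+1}$ is an extra subgroup satisfying the condition in Definition \ref{reference}.
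\end{enumerate}

\section{Groups of class two}

In this section $G$ has odd order and class at most two, so that $Z=[G,G]$ is central. Our commutators are $[x,y]=x^{-1}y^{-1}xy$. We use the class two case of the Lazard correspondence, due to Baer \cite{Baer}. The operation $x+y=xy[y,x]^{1/2}$ makes the set $G$ into an Abelian group $L$, the commutator is biadditive on $L$, and every subgroup of $G$ is a subgroup of $L$.

Fix a nonempty $\S\subseteq\N$ and put $A=G_\S$ and $B=G_{\N\setminus\S}$. For $a\in A$ and $b\in B$ we have $ab\in Z$ if and only if $a+b\in Z$. In that case $a$ and $b$ commute, so $ab=a+b$. Hence
\[
C=AB\cap Z=(A+B)\cap Z
\]
is a subgroup. For a character $\mu$ of $Z$ define the subgroup
\[
A_\mu=\{a\in A:\mu([a,b])=1\text{ for all }b\in B\}.
\]

\begin{prop}\label{formula}
With $\mu$ uniformly distributed on the characters of $Z$ that are trivial on $C$,
\[
s_\S=\log\frac{|G|}{|AB|}+\mathbb E_\mu\log|A:A_\mu|.
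\]
\end{prop}

\begin{proof}
The tuple $(gG_i)_{i\in\S}$ and the coset $gA$ determine each other, and likewise for $B$. So, apart from zero rows and columns, the matrix of $\Psi$ is a multiple of the matrix $(|gA\cap hB|)$. Put $e_H=|H|^{-1}\sum_{h\in H}h$ for $H\leq G$, and let $\C[G]$ act on itself by right multiplication. The matrix of $\Psi$ is then proportional to that of the orthogonal projection $\C[G]e_B\to\C[G]e_A$. Therefore $s_\S$ is the entropy of the eigenvalues of $X/\tr X$, where
\[
X=e_Be_Ae_B,\qquad \tr X=\frac{|G||A\cap B|}{|A||B|}=\frac{|G|}{|AB|}.
\]

The central idempotents $\varepsilon_\mu=|Z|^{-1}\sum_{z\in Z}\mu(z)^{-1}z$ split $X$ into positive semidefinite blocks. Every element of $AB$ has $|A\cap B|$ factorizations, so
\[
\tr(X\varepsilon_\mu)=\tr(e_Ae_B\varepsilon_\mu)=\frac{|G|}{|AB||Z|}\sum_{z\in C}\mu(z).
\]
The nonzero blocks are thus those with $\mu$ trivial on $C$, and they have equal traces.

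For $a\in A$ we have
\[
a^{-1}e_Ba\,\varepsilon_\mu=\frac1{|B|}\sum_{b\in B}\mu([b,a])\,b\,\varepsilon_\mu,
\]
and $b\mapsto\mu([b,a])$ is a linear character of $B$. So $a$ commutes with $e_B\varepsilon_\mu$ if $a\in A_\mu$, and $e_Bae_B\varepsilon_\mu=0$ otherwise. It follows that
\[
X\varepsilon_\mu=|A:A_\mu|^{-1}e_{A_\mu}e_B\varepsilon_\mu,
\]
where $e_{A_\mu}e_B\varepsilon_\mu$ is a projection. Every nonzero eigenvalue of $X/\tr X$ in this block equals $|AB|/(|G||A:A_\mu|)$, which gives the formula.
\end{proof}

\begin{ex}
Let $G$ be the Heisenberg group of order $p^3$ with generators $x,y$, and take $G_1=\langle x\rangle$ and $G_2=\langle y\rangle$. Then $C=1$, and $A_\mu=1$ for every nontrivial $\mu$. Hence $s_1=(2-1/p)\log p$. An Abelian group with the same vector $\mathfrak g$ has $s_1=\log p$, so $\mathfrak g$ does not determine $\mathfrak s$.
\end{ex}

To recover $\mathfrak s$ we use a family of subgroup systems in a larger Abelian group. The alternating forms in the proof are those of Kirillov's orbit method. Adding the term $\sum_{i\in\S}g_i$ follows the treatment of stabilizer states in \cite{GW,LMRW}.

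\begin{theo}\label{two}
Let $G$ have odd order and class at most two. Then the vector $(s_\S+\sum_{i\in\S}g_i)_{\emptyset\neq\S\subseteq\N}$ is an average of Abelian group characterizable vectors.
\end{theo}

\begin{proof}
For $H\leq L$ let $H^\perp$ be the group of characters of $L$ trivial on $H$. Put
\[
\Lambda=\{\xi\in G_1^\perp\times\dots\times G_n^\perp:\xi_1\cdots\xi_n=1\},\qquad D=L\times\Lambda.
\]
If $\xi\in\Lambda$ and $x\in G_i$, then $\xi_i([x,\cdot\,])\in G_i^\perp$, and this character depends homomorphically on $x$. So
\[
D_i^\xi=\{(x,\eta)\in D: x\in G_i,\ \eta_i=\xi_i([x,\cdot\,])\}
\]
is a subgroup of the Abelian group $D$.

Fix $\S$ and keep the notation $A,B,C$. The groups $G_i^\perp$ with $i\in\S$ generate $A^\perp$, and the remaining ones generate $B^\perp$. Hence $\xi\mapsto\xi_\S=\prod_{i\in\S}\xi_i$ maps $\Lambda$ onto $A^\perp\cap B^\perp=(A+B)^\perp$. Restriction maps $(A+B)^\perp$ onto the characters of $Z$ trivial on $C$. So for uniform $\xi$, the character $\mu=\xi_\S|_Z$ is distributed as in Proposition \ref{formula}.

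The projection $\Lambda_\S$ of $\Lambda$ to the coordinates in $\S$ consists of the tuples whose product lies in $B^\perp$. Since $|A+B|=|AB|$,
\[
|\Lambda_\S|=\frac{|A^\perp\cap B^\perp|}{|A^\perp|}\prod_{i\in\S}|G_i^\perp|=\frac{|A|}{|AB|}\prod_{i\in\S}|G:G_i|.
\]
An element $x\in A$ occurs as a first coordinate in $D^\xi_\S=\bigcap_{i\in\S}D_i^\xi$ exactly when $\xi_\S([x,\cdot\,])\in B^\perp$, that is, when $x\in A_\mu$. It then occurs $|\Lambda|/|\Lambda_\S|$ times. Thus $|D:D_\S^\xi|=|G:A_\mu||\Lambda_\S|$, and
\[
\log|D:D^\xi_\S|=\sum_{i\in\S}g_i+\log\frac{|G|}{|AB|}+\log|A:A_\mu|.
\]
Averaging over $\xi\in\Lambda$ completes the proof.
\end{proof}

An inequality $\sum c_\S h_\S\geq0$ is {\bf balanced} if $\sum_{\S\ni i}c_\S=0$ for every $i$.

\begin{cor}\label{ingtwo}
The quantum entropy vectors of a group of odd order and class at most two satisfy every balanced inequality valid for Abelian group characterizable vectors. In particular they satisfy the Ingleton inequality.
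\end{cor}

\begin{proof}
A balanced expression vanishes on the vector $(\sum_{i\in\S}g_i)_\S$.
\end{proof}

\section{$p$-groups}

From now on $p$ is an odd prime and $\omega=e^{2\pi\mathrm i/p}$. We first construct $p$-groups of prescribed class whose coset states can be decomposed explicitly.

\begin{Def}
A vector $\psi=\sum_f\psi_f$ is an {\bf orthogonal sum} if every $\mathcal H_i$ has mutually orthogonal subspaces $\mathcal H_{i,f}$ with $\psi_f\in\bigotimes_i\mathcal H_{i,f}$.
\end{Def}

For $\emptyset\neq\S\subsetneq\N$ the matrix of an orthogonal sum is block diagonal. Omitting zero summands, we get
\begin{equation}\label{sum}
s_\S(\psi)=H(\nu)+\sum_f\nu_f\,s_\S(\psi_f),\qquad \nu_f=\|\psi_f\|^2/\|\psi\|^2,
\end{equation}
where $H$ is Shannon entropy. We call two vectors {\bf equivalent} if they agree up to a nonzero scalar after isometries are applied to the individual factors. Equivalent vectors have the same entropies.

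\begin{Def}
Let $\Omega$ be a finite-dimensional $\F_p$-space with coordinates, each having a weight in $\{1,\dots,c\}$. Let $P_j$ be the space of functions $\Omega\to\F_p$ given by polynomials of weighted degree at most $j$, with $P_{-1}=0$. A permutation $k$ of $\Omega$ is {\bf triangular} if $f\circ k-f\in P_{j-1}$ for all $j\geq0$ and $f\in P_j$.
\end{Def}

It is enough to check this condition on the coordinate functions. Translations are triangular, and the triangular permutations form a group.

\begin{prop}\label{build}
Let $K$ be a transitive group of triangular permutations of $\Omega$. Let $\cF\leq P_c$ be a $K$-invariant subspace containing the constants, and put $\cF_0=\{f\in\cF:f(0)=0\}$. For $i\in\N$ let $\pi_i$ be the projection of $\Omega$ onto a set, possibly empty, of coordinates of weight one. Then there is a $p$-group of class at most $c$, with $n$ subgroups, whose coset state is equivalent to the orthogonal sum
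\[
\sum_{f\in\cF_0}\ket f^{\otimes n}\otimes\psi_f,\qquad
\psi_f=\sum_{q\in\Omega}\omega^{f(q)}\ket{\pi_1q}\otimes\dots\otimes\ket{\pi_nq},
\]
in which each of the $n$ factors holds one copy of $\ket f$.
\end{prop}

\begin{proof}
Let $\mathrm{ev}_q\in\cF^*$ be evaluation at $q$, and let $M\leq\cF^*$ consist of the functionals vanishing on constants. Put
\[
Y=\{(q,m_1,\dots,m_n)\in\Omega\times\cF^*\times M^{n-1}: m_1+\dots+m_n=\mathrm{ev}_q\}.
\]
The group $K$ acts on $\cF^*$ by $(km)(f)=m(f\circ k)$. It preserves $M$, and $k\,\mathrm{ev}_q=\mathrm{ev}_{kq}$, so it acts on $Y$. The group $T$ of tuples in $M^n$ with sum zero acts on $Y$ by translating the $m_i$. Let $G$ be the permutation group of $Y$ generated by $K$ and $T$. It is transitive, since $K$ is transitive on $\Omega$ and $T$ is transitive on the points with a given $q$.

For $0\leq j\leq c$, let $\tilde P_j$ be the space of functions on $Y$ spanned by $P_j$ and the functions $m_i(f)$ with $i\geq2$ and $f\in\cF\cap P_j$. Then $\tilde P_0$ consists of the constants. An element $k\in K$ changes $m_i(f)$ by $m_i(f\circ k-f)$, and an element of $T$ changes it by a constant. So $G$ acts trivially on all $c+1$ factors of the chain $0\leq\tilde P_0\leq\dots\leq\tilde P_c$. It acts faithfully on $\tilde P_c$, because this space separates the points of $Y$. Hence $G$ embeds in a block unitriangular group over $\F_p$ with $c+1$ blocks, and is a $p$-group of class at most $c$.

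Triangular maps act by translations on coordinates of weight one. So $G$ permutes the fibres of the map $\varphi_i:(q,m_1,\dots,m_n)\mapsto(\pi_iq,m_i)$. Fix $y_0\in Y$, and let $G_i$ be the stabilizer of the fibre through $y_0$. Identifying $G/G_i$ with $\varphi_i(Y)$, the coset state is a multiple of $\sum_{y\in Y}\bigotimes_i\ket{\varphi_i(y)}$.

Each $m_i$ has a prescribed value on the constant function $1$, so we may identify it with its restriction to $\cF_0$. In each factor apply the Fourier transform
\[
\ket{m_i}\mapsto|\cF_0|^{-1/2}\sum_{f_i\in\cF_0}\omega^{m_i(f_i)}\ket{f_i}.
\]
For fixed $q$ we have $\sum_i m_i(f_i)=f_1(q)+\sum_{i\geq2}m_i(f_i-f_1)$. Summing over $m_2,\dots,m_n$ leaves only the terms with $f_1=\dots=f_n$, and gives the stated vector.
\end{proof}

Our first application shows that Corollary \ref{ingtwo} does not extend to class three. It uses a version of the configuration of a line, a parabola and their two common points, which is due to Kaced and Romashchenko \cite{KR}.

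\begin{theo}\label{three}
For every odd prime $p$ there is a $p$-group of class three with five subgroups such that $\Ing(\mathfrak s)<0$.
\end{theo}

\begin{proof}
Define $Q=(Q_1,\dots,Q_4):\F_p^4\to(\F_p^2)^4$ by
\begin{align*}
Q_1(x)&=(x_1,x_2),& Q_2(x)&=(x_1+x_3x_4,\ x_2-x_3-x_4),\\
Q_3(x)&=(x_3,\ x_1+x_2x_3),& Q_4(x)&=(x_4,\ x_1+x_2x_4).
\end{align*}
Let $\mathfrak h$ be the Shannon entropy vector of the $Q_i(x)$ for uniform $x$. The pair $Q_1,Q_2$ is equivalent to $x_1,x_2$ and the multiset $\{x_3,x_4\}$. If $Q_2=(d_0,d_1)$, then $x_1+x_2x_j=d_0+d_1x_j+x_j^2$ for $j=3,4$. The pair $Q_3,Q_4$ determines $x$ unless $x_3=x_4$, when it leaves $p$ possibilities. Therefore
\begin{gather*}
h_1=h_2=2\log p,\qquad h_{13}=h_{14}=h_{23}=h_{24}=3\log p,\\
h_{123}=h_{124}=4\log p,\\
h_{12}=4\log p-(1-\tfrac1p)\log2,\qquad h_{34}=(4-\tfrac1p)\log p,
\end{gather*}
and $\Ing(\mathfrak h)=\frac1p\log p-(1-\frac1p)\log2$.

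Let $\Omega=\{(y,x)\}=(\F_p^2)^4\times\F_p^4$ with all weights one, and let $K$ be its translation group. Put $\pi_i=y_i$ for $i\leq4$ and $\pi_5=x$. The map $B(a,x)=Q(x+a)-Q(x)-Q(a)$ is bilinear. Let $\cF$ consist of the functions
\[
y\cdot R(x)+\phi(x),\qquad R(x)=\lambda Q(x)+B(a,x)+b,
\]
where $\lambda\in\F_p$, $a\in\F_p^4$, $b\in(\F_p^2)^4$ and $\deg\phi\leq2$. This is a translation invariant subspace of $P_3$, so Proposition \ref{build} applies with $c=3$.

All the $\psi_f$ have the same norm. Thus $\nu$ is uniform, and averaging over $f$ is the same as averaging over the parameters. By Fourier transforms in the $y_i$, the vector $\psi_f$ is equivalent to
\[
\sum_x\omega^{\phi(x)}\ket{R_1(x)}\otimes\dots\otimes\ket{R_4(x)}\otimes\ket x.
\]
For $\S\subseteq\{1,2,3,4\}$ its entropy is the Shannon entropy of $(R_i(x))_{i\in\S}$.

If $\lambda\neq0$, then $R(x)=\lambda Q(x+a/\lambda)+\text{constant}$, so these entropies form the vector $\mathfrak h$. If $\lambda=0$, then $R_1$ is constant, and the Ingleton expression reduces to the mutual information of $R_3$ and $R_4$. This is the mutual information of $a_2x_3+a_3x_2$ and $a_2x_4+a_4x_2$. It equals $\log p$ if $a_2=0$ and $a_3a_4\neq0$, and it is zero otherwise. The term $H(\nu)$ in \eqref{sum} cancels from the Ingleton expression, so
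\begin{align*}
\Ing(\mathfrak s)&=\Big(1-\frac1p\Big)\Ing(\mathfrak h)+\frac1{p^2}\Big(1-\frac1p\Big)^2\log p\\
&=\Big(1-\frac1p\Big)\Big[\frac{\log p}p\Big(1+\frac{p-1}{p^2}\Big)-\Big(1-\frac1p\Big)\log2\Big].
\end{align*}
The bracket is decreasing for $p\geq3$. At $p=3$ it equals $\frac1{27}\log(3^{11}/2^{18})$, which is negative. By Corollary \ref{ingtwo}, the class is exactly three.
\end{proof}

Next we write an arbitrary integer vector as a cubic exponential sum. This is an elementary relative of the universality of postselected commuting quantum circuits \cite{BJS}.

\begin{prop}\label{cubic}
Let $U$ be a finite-dimensional $\F_p$-space and let $\psi:U\to\mathbb Z$ be nonzero. There are a finite-dimensional $\F_p$-space $W$, a polynomial $F$ of degree at most three on $U\oplus W$, and a number $\gamma>0$ such that
\[
\sum_{w\in W}\omega^{\lambda F(u,w)}=\gamma\,\psi(u)\qquad\text{for all }u\in U,\ \lambda\in\F_p^\times.
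\]
\end{prop}

\begin{proof}
Make a list of pairs $(u^{(k)},c_k)\in U\times\F_p$ as follows. If $\psi(u)>0$, include $(u,0)$ exactly $\psi(u)$ times. If $\psi(u)<0$, include each $(u,c)$ with $c\neq0$ exactly $-\psi(u)$ times. For $\lambda\neq0$ we then have $\psi(u)=\sum_{k:\,u^{(k)}=u}\omega^{\lambda c_k}$. Let $w$ consist of scalar variables $\theta_k,\zeta_0,\zeta_{kl}$ and a variable $\zeta\in U^*$, and put
\[
F=\sum_kc_k\theta_k+\zeta_0\Big(\sum_k\theta_k-1\Big)+\sum_{k<l}\zeta_{kl}\theta_k\theta_l+\zeta\Big(u-\sum_k\theta_ku^{(k)}\Big).
\]
The sum over $\zeta_0,\zeta_{kl},\zeta$ vanishes unless one $\theta_k$ is $1$, the others are $0$, and $u=u^{(k)}$. In that case it is a fixed power of $p$ times $\omega^{\lambda c_k}$.
\end{proof}

A translation invariant space containing $F$ also contains its derivatives, and these contribute unwanted summands in Proposition \ref{build}. We shall see that the nonzero multiples of translates of $F$ can be recognized by invariant quadratic equations. We then add variables which turn every other summand into a product vector. This raises the weighted degree from three to four.

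\begin{theo}[Main Theorem]\label{main}
Let $p$ be an odd prime, and let $\psi\in\mathcal H_1\otimes\dots\otimes\mathcal H_n$ be nonzero, with integer coefficients in a product of orthonormal bases. There is a $p$-group $G$ of class at most four, with subgroups $G_1,\dots,G_n$, whose coset state is equivalent to an orthogonal sum of product vectors and of one or more vectors equivalent to $\psi$. In particular there are $\alpha\geq0$ and $\beta>0$ such that
\[
s_\S=\alpha+\beta\,s_\S(\psi)\qquad\text{for all }\emptyset\neq\S\subsetneq\N.
\]
\end{theo}

\begin{proof}
Label the basis of $\mathcal H_i$ by distinct points of an $\F_p$-space $U_i$. Extending by zero, we regard $\psi$ as a function on $U=U_1\oplus\dots\oplus U_n$. Choose coordinates in each $U_i$, and list them all as $u_1,\dots,u_d$. Take $W$ and $F$ from Proposition \ref{cubic}, and write $x=(u,w)$ for points of $V=U\oplus W$.

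\medskip\noindent\emph{The translates of $F$.}
Let $\partial_a$ be the formal derivative in the direction $a\in V$. The polynomial $\partial_a\partial_bF$ has degree at most one. Let $\tau(a,b)\in W^*$ be the restriction of its linear part to $W$, so that $\tau$ is symmetric and bilinear. Put $E=\F_p\oplus V\oplus W^*$. For $e=(\lambda,a,\ell)\in E$ and $v\in V$ define
\begin{align*}
f_e(x)&=\lambda F(x)+\partial_aF(x)+\ell(w),\\
R_ve&=\big(\lambda,\ a+\lambda v,\ \ell+\tau(a,v)+\tfrac12\lambda\tau(v,v)\big).
\end{align*}
The maps $R_v$ are linear, and $R_vR_{v'}=R_{v+v'}$. Up to terms independent of $x$, Taylor's formula gives
\[
F(x+v)=(F+\partial_vF+\tfrac12\partial_v^2F)(x),\qquad
\partial_aF(x+v)=(\partial_aF+\partial_v\partial_aF)(x).
\]
Therefore
\begin{equation}\label{shift}
f_e(x+v)=f_{R_ve}(x)+(\text{an affine function of }u).
\end{equation}
For $e'=(\lambda',a',\ell')$ define the bilinear map
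\[
\kappa(e,e')=\lambda\ell'+\lambda'\ell-\tau(a,a')\in W^*.
\]
When $R_v$ is applied to both arguments, $\lambda\ell'+\lambda'\ell$ and $\tau(a,a')$ both increase by $\lambda\tau(a',v)+\lambda'\tau(a,v)+\lambda\lambda'\tau(v,v)$. Hence
\begin{equation}\label{inv}
\kappa(R_ve,R_ve')=\kappa(e,e').
\end{equation}
Since $\kappa(e,e)=2\lambda\ell-\tau(a,a)$, we also have
\begin{equation}\label{orbit}
\lambda\neq0\text{ and }\kappa(e,e)=0\quad\Longrightarrow\quad e=R_{a/\lambda}(\lambda,0,0).
\end{equation}

\medskip\noindent\emph{The group.}
Let $\Omega=V\times(E\times E^*\times W)^d$, with points $(x,(y_j,r_j,t_j)_{j=1}^d)$, and let $\pi_i$ be the projection onto the $U_i$-component of $x$. The coordinates of $x$ and of the $t_j$ get weight one. The three components of $y_j\in\F_p\oplus V\oplus W^*$ get weights $1,2,3$. The components of $r_j$ dual to them get weights $3,2,1$ respectively.

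Let $K$ be generated by all translations of the $y_j,r_j,t_j$, and by the maps
\[
k_v:\quad x\mapsto x+v,\quad y_j\mapsto R_{-v}y_j,\quad r_j\mapsto r_j\circ R_v,\quad t_j\mapsto t_j\qquad(v\in V).
\]
The formula for $R_v$ shows that $k_v$ changes each component of $y_j$ or $r_j$ by a linear function of components of smaller weight. So $K$ is triangular. It is transitive, since we can first move $x$ and then translate the other variables.

For $e=(\lambda,a,\ell)\in E$ put
\[
\Phi_e=f_e(x)+\sum_{j=1}^d\Big(r_j(\lambda y_j-u_je)+\kappa(e,y_j)(t_j)\Big).
\]
This function depends linearly on $e$. It lies in $P_4$: the term $f_e$ has weighted degree at most three, the pairing $r_j(y_j)$ has weighted degree four, and each remaining monomial is a coordinate of weight one times a coordinate of weight at most three. Let $\cL$ be the space of affine functions on $\Omega$ that do not involve $w$, and let
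\[
\cF=\{\Phi_e:e\in E\}+\cL.
\]
The space $\cL$ is $K$-invariant. The function $\Phi_e-f_e$ has ordinary degree at most two and does not involve $w$, so translations of the $y_j,r_j,t_j$ change $\Phi_e$ by elements of $\cL$. Writing $v_j=u_j(v)$, and using \eqref{inv}, we get
\[
\Phi_e\circ k_v=f_e(x+v)+\sum_{j=1}^d\Big(r_j\big(\lambda y_j-(u_j+v_j)R_ve\big)+\kappa(R_ve,y_j)(t_j)\Big).
\]
By \eqref{shift}, this lies in $\Phi_{R_ve}+\cL$. Thus $\cF$ is $K$-invariant, and Proposition \ref{build} gives a group $G$ of class at most four.

\medskip\noindent\emph{The summands.}
Every $f\in\cF_0$ can be written as
\[
f=\Phi_e+l_0(u)+\sum_{j=1}^d\big(l_j(y_j)+r_j(b_j)+c_j(t_j)\big),
\]
with $l_0$ affine, $l_j\in E^*$, $b_j\in E$ and $c_j\in W^*$. In $\psi_f=\sum_{\Omega}\omega^f\ket u$ we first sum over the $r_j$ and $t_j$. This leaves only the terms satisfying
\begin{equation}\label{constraints}
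\lambda y_j=u_je-b_j,\qquad\kappa(e,y_j)=-c_j\qquad(1\leq j\leq d).
\end{equation}
When $\lambda\neq0$, the first equation expresses $y_j$ as an affine function of $u_j$, and the second becomes
\begin{equation}\label{test}
u_j\,\kappa(e,e)=\kappa(e,b_j)-\lambda c_j.
\end{equation}
There are four cases. In each of them the multiple may be zero.
\begin{enumerate}
\item If $e=0$, then $f$ is affine, and $\psi_f$ is a multiple of the product vector $\sum_u\omega^{l_0(u)}\ket u$.
\item If $\lambda=0$ and $e\neq0$, then the first equations in \eqref{constraints} allow at most one $u$. So $\psi_f$ is a multiple of a basis vector $\ket u$, which is a product vector.
\item If $\lambda\neq0$ and $\kappa(e,e)\neq0$, then \eqref{test} allows at most one $u$, with the same conclusion.
\item If $\lambda\neq0$ and $\kappa(e,e)=0$, then \eqref{test} does not involve $x$. By \eqref{orbit} and \eqref{shift}, the function $f_e(x)$ differs from $\lambda F(x+a/\lambda)$ by an affine function of $u$. After substitution, the terms $l_j(y_j)$ are also affine in $u$. Summing over $w$ by Proposition \ref{cubic}, we find that $\psi_f$ is a multiple of
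\[
\sum_u\omega^{l(u)}\psi(u+u')\ket u,
\]
where $l$ is affine and $u'$ is the $U$-component of $a/\lambda$. Translations and affine phases act separately on the $n$ factors, so this vector is equivalent to $\psi$.
\end{enumerate}
The last case occurs with a nonzero multiple when $e=(1,0,0)$ and $f=\Phi_e-\Phi_e(0)$. Product vectors have zero entropies. So \eqref{sum} gives the stated formula, with $\alpha=H(\nu)$ and with $\beta$ the total weight of the last case.
\end{proof}

\begin{remark}
For $p\geq5$, the groups in Theorems \ref{three} and \ref{main} have class less than $p$. By \cite{Paa}, every choice of subgroups in them has an Abelian group characterizable vector $\mathfrak g$.
\end{remark}

Integer coefficients are enough for the study of inequalities. To see this we use the standard real simulation of a multipartite state \cite{MMG}.

\begin{prop}\label{dense}
The positive multiples of the vectors $\mathfrak s(\psi)$, for $\psi$ with integer coefficients, are dense in $\overline\Sigma_n$.
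\end{prop}

\begin{proof}
Let $\phi$ be any nonzero vector. The vectors $v_\pm=(1,\pm\mathrm i)\in\C^2$ are orthogonal and conjugate to each other. Hence
\[
\phi_k=v_+^{\otimes n}\otimes\phi^{\otimes k}+v_-^{\otimes n}\otimes\bar\phi^{\otimes k}
\]
is a real vector on $n$ factors, and \eqref{sum} gives $s_\S(\phi_k)=\log2+k\,s_\S(\phi)$. So $\mathfrak s(\phi_k)/k$ tends to $\mathfrak s(\phi)$. Entropy is continuous in fixed dimension, so we may approximate each $\phi_k$ by a rational vector and clear denominators.
\end{proof}

\begin{cor}\label{zero}
Let $p$ be an odd prime, and let $c_\S$, for $\emptyset\neq\S\subsetneq\N$, be real numbers with sum zero. The inequality $\sum c_\S s_\S\geq0$ holds on $\overline\Sigma_n$ if and only if it holds for the quantum entropy vectors of all $p$-groups of class at most four.
\end{cor}

\begin{proof}
Quantum entropy vectors of groups lie in $\overline\Sigma_n$. Conversely, the group in Theorem \ref{main} has $\sum c_\S s_\S=\beta\sum c_\S s_\S(\psi)$, and Proposition \ref{dense} applies.
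\end{proof}

\begin{ex}
The Zhang--Yeung inequality \cite{ZY}
\[
2I(3;4)\leq I(1;2)+I(1;34)+3I(3;4\mid1)+I(3;4\mid2)
\]
has coefficient sum zero. Its validity for all four-party quantum states is listed as open in \cite{Fan}. By Corollary \ref{zero}, it is valid if and only if it holds for five subgroups of every $5$-group of class at most four.
\end{ex}

\section{General finite groups}

To treat inequalities with any coefficient sum, we record the constant $\alpha$ by an extra subgroup. The condition that we need makes sense in every finite group.

\begin{Def}\label{reference}
A subgroup $G_{n+1}\leq G$ is a {\bf reference subgroup} for $G_1,\dots,G_n$ if there is an Abelian regular permutation group $M$ on $G/G_{n+1}$ with the following property. For each $i\in\N$, every element of $M$ is induced by an element of $G$ that acts trivially on $G/G_j$ for all $j\in\N\setminus\{i\}$. The {\bf reduced vector} is
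\[
(s_\S-s_{n+1})_{\emptyset\neq\S\subsetneq\N},
\]
computed from the coset state of all $n+1$ subgroups.
\end{Def}

\begin{prop}\label{inside}
Every reduced vector of a finite group lies in $\overline\Sigma_n$.
\end{prop}

\begin{proof}
The space $\C[G/G_{n+1}]$ has an orthonormal basis of eigenvectors $\ket\chi$, one for each character $\chi$ of $M$. Write $\Psi=\sum_\chi\psi_\chi\otimes\ket\chi$. For $i\in\N$, let $C_i$ be the subgroup of $G$ whose elements act trivially on $G/G_j$ for $j\in\N\setminus\{i\}$, and act on $G/G_{n+1}$ as elements of $M$. By assumption $C_i$ maps onto $M$, so distinct characters of $M$ give distinct linear characters of $C_i$.

Since $\Psi$ is $G$-invariant, $C_i$ acts on $\psi_\chi$ by $\chi^{-1}$. Among the first $n$ factors it acts only on the $i$th. Hence in that factor $\psi_\chi$ is supported on the $\chi^{-1}$-eigenspace of $C_i$. These eigenspaces are mutually orthogonal, so our expression for $\Psi$ is an orthogonal sum. Now \eqref{sum} gives
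\[
s_{n+1}=H(\nu),\qquad s_\S-s_{n+1}=\sum_\chi\nu_\chi s_\S(\psi_\chi),
\]
and $\overline\Sigma_n$ is convex.
\end{proof}

We obtain a quantum counterpart of the theorem of Chan and Yeung.

\begin{theo}
Let $p$ be an odd prime. Then $\overline\Sigma_n$ is the closed convex cone generated by the reduced vectors of $p$-groups of class at most four. It is also the closed convex cone generated by the reduced vectors of all finite groups.
\end{theo}

\begin{proof}
Both cones lie in $\overline\Sigma_n$ by Proposition \ref{inside}. Let $\psi$ have integer coefficients, and regard it as a vector on $n+1$ factors, the last of dimension one. Apply the construction of Theorem \ref{main} with $U_{n+1}=0$. In the proof of Proposition \ref{build}, the set $G/G_{n+1}$ is then the vector space $M$. For $m\in M$ and $i\in\N$, the group $T$ contains the element that adds $m$ to $m_{n+1}$, adds $-m$ to $m_i$, and changes nothing else. So $G_{n+1}$ is a reference subgroup. Since $s_{n+1}(\psi)=0$, we have $s_{n+1}=\alpha$, and the reduced vector is $\beta\,\mathfrak s(\psi)$. Proposition \ref{dense} completes the proof.
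\end{proof}

\section{Conclusion}

For $p\geq5$, Shannon entropy does not separate $p$-groups of class at most four from Abelian groups. The quantum entropies of the same distributions do. They satisfy the Ingleton inequality in class two, they can violate it in class three, and in class four they determine the quantum entropy cone.

The threshold for the Ingleton inequality is sharp for odd order, but we do not know whether class three would be enough in the Main Theorem. We have not treated $p=2$. Nor do we know whether the vectors $\mathfrak s$ of nilpotent groups generate $\overline\Sigma_n$ when no constant is subtracted. Finally, our description uses the spectra of the elements $e_Be_Ae_B$, and not only the indices of subgroups. For $p\geq5$ the orbit method describes the irreducible representations of all the groups involved, and it may be a useful tool for studying these spectra.

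\end{document}
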